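# Fault Detection without a Nominal Model: Exact Tests, Optimal Exponents, and the Price of Noise Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residual-based fault detectors owe their guarantees to an exact nominal model, but deployed models are learned and imperfect. We study additive noise models when only a healthy record is available. The input-output map is an arbitrary measurable function, and the noise law may change arbitrarily between the healthy and the current record.

Take one sample from each record. We show that the system is healthy exactly when the joint law of the two inputs and the *sum* of the two outputs is invariant under swapping the inputs. This gives a strongly consistent detector with finite-sample false-alarm control, with no smoothness, density or moment assumption.

We then determine the limits of all valid detectors. For a fixed fault, we find the optimal false-alarm exponent. Under a mild spectral condition, it rises to the residual information value of Ramírez et al. as the healthy record grows. For incipient faults, we find the locally minimax power for a broad class of noise laws. It is governed by a new Fisher-type information, which for records of equal length lies between the two sides of Stam's inequality. It can be strictly below the classical efficiency bound, and even finite when that bound is infinite.

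## 1. Introduction

Maintenance planning requires detecting faults while they are small, without raising alarms when only the measurement conditions have changed. Ramírez, Silva, Tamssaouet, Rojas and Orchard [1] gave this requirement a precise form. In an additive noise model (ANM) $Y=\eta(X)+N$, a change of $\eta$ is a fault (*model drift*), whereas a change in the law of $N$ (*noise drift*) is not. They proved that a fault is present exactly when the input and the residual $R=Y-\eta(X)$ are dependent. Their detector estimates $I(X;R)$, the *residual information value* (RIV).

These guarantees need $\eta$ itself. In applications, including the turbofan study in [1], $\eta$ is replaced by a model fitted to healthy data. By the same equivalence, any non-constant fitting error looks like a fault, so the detector eventually declares a healthy system faulty. Two of the challenges listed in [1], decision guarantees and the use of deployed models, are therefore not met together.

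It is not evident that they can be. Means cannot be tested without tail restrictions [2]. If $\eta$ is unrestricted, finite data cannot separate its fine structure from noise. Comparing entire conditional laws does not help, because that comparison reacts to noise drift.

### 1.1. Contributions of this Work

- We replace input-residual independence by a *swap symmetry* that involves no model (Theorem 1). It yields a strongly consistent detector whose false-alarm bound survives dependent and non-stationary noise (Theorem 2).
- We determine the optimal false-alarm exponent for every fault, every pair of noise laws and every ratio of record lengths (Theorem 3). This shows when healthy data are worth as much as the exact model.
- Our main result is the exact locally minimax power against faults of size $n^{-1/2}$ (Theorem 4). A detector that learns both the model and the noise attains it. Validity over all nominal models has a computable price (Theorem 5), which can be unbounded.

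### 1.2. Related Works

The comparison of regression curves has a long history [3, 4], with recent versions based on machine learning [5, 6]. Those methods rely on moment conditions together with smoothness or accurate nuisance estimates. Exact tests are known when the two samples share both the input law and the error law [7]. For general conditional laws with unrestricted input laws, valid tests are powerless [8, 9]; see also [10]. We know of no earlier test that is valid in finite samples, consistent against every model drift, and unaffected by noise drift when $\eta$ is unknown.

Several ingredients have precedents. In Fourier terms, the swap symmetry is a probabilistic form of the cross-relation used in blind channel identification [11]. Pairing removes unequal error laws in the Behrens–Fisher problem [12] and in tests for parallel lines [13]. Paired differences remove symmetric noise in [14].

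Lemma 1 uses the random-function argument found in [15, 16]. Given the symmetry, Theorem 2 follows the method of testing by betting [17]. Theorem 3 uses Hoeffding's test [18, 19] and a compactness argument in the spirit of [20]. The information in Theorem 4 and its least favourable construction appear to be new.

### 1.3. Paper Outline

Sec. 2 fixes the setting and Sec. 3 presents the symmetry. Sec. 4 defines the detectors and Sec. 5 states their guarantees and the matching converses. Secs. 6–8 contain a discussion, examples and a summary. The general results are proved in the appendices.

## 2. Preliminaries

### 2.1. Model Drift Detection from Two Records

We write $\mathrm{add}(\eta,\nu;\mu)$ for the law of $(X,\eta(X)+N)$, where $X\sim\mu$ in $\mathbb R^p$ and $N\sim\nu$ in $\mathbb R^q$ are independent and $\eta$ is measurable. We observe two independent records:

- a *healthy record* of $m$ i.i.d. copies of $(X,Y)\sim P=\mathrm{add}(\eta,\nu;\mu)$;
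- a *current record* of $n$ i.i.d. copies of $(\tilde X,\tilde Y)\sim Q=\mathrm{add}(\tilde\eta,\tilde\nu;\mu)$, with noise $\tilde N$.

As in [1], the input law is common to both. All five objects $\eta,\tilde\eta,\nu,\tilde\nu,\mu$ are unknown. A constant offset can be absorbed in the noise, so the hypotheses are those of [1, Theorem 5]:
$$
\mathcal H_0:\ \tilde\eta-\eta\text{ is }\mu\text{-a.s. constant},\qquad \mathcal H_1:\ \text{it is not}.
$$

### 2.2. Performance Metrics

**Definition 1.** A decision rule is *valid at level $\alpha$* if it rejects with probability at most $\alpha$ under every pair $(P,Q)$ satisfying $\mathcal H_0$.

A *scheme* is a sequence of rules indexed by $n$, with $m=m_n$. Its *power* is its rejection probability under $\mathcal H_1$. Let $\mathcal T_i$ be the last $n$ at which the decision differs from $i$. The scheme is *strongly consistent* if $\mathcal T_i<\infty$ a.s. under $\mathcal H_i$, for $i=0,1$.

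### 2.3. Information Measures

We write $\mathrm{KL}$ for the Kullback–Leibler divergence and $\hat\nu$ for a characteristic function. We use the population value $\mathrm{RIV}=I(\tilde X;\tilde Y-\eta(\tilde X))$.

A real variable $N$ has *score* $s\in L^2$ if $\mathbb E w'(N)=\mathbb E[w(N)s(N)]$ for all trigonometric polynomials $w$, with arbitrary real frequencies. Its Fisher information is $\mathsf F(N)=\mathbb E s(N)^2$, or $\infty$ if there is no score. Finally, $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$.

## 3. Problem Formalization

### 3.1. Systems with a Common Core

**Definition 2.** The class $\mathcal C$ consists of the pairs of laws of $(X,Z+N)$ and $(X,Z+\tilde N)$, where $(X,Z)$ is an arbitrary random vector and $N,\tilde N$ are independent of it.

These pairs describe one stochastic system, not necessarily an ANM, observed through two different noises. Validity over ANMs extends to them automatically.

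**Lemma 1.** *A rule valid at level $\alpha$ rejects with probability at most $\alpha$ under every pair in $\mathcal C$ whose input law is atomless.*

### 3.2. Fault Existence and Swap Symmetry

Draw $(X,Y)\sim P$ and $(\tilde X,\tilde Y)\sim Q$ independently. We call $(P,Q)$ *swap symmetric* if
$$
(X,\tilde X,\,Y+\tilde Y)\overset{d}{=}(\tilde X,X,\,Y+\tilde Y).\tag{1}
$$

**Theorem 1.** *Every pair in $\mathcal C$ is swap symmetric. For the ANMs of Sec. 2.1, the following are equivalent: (i) $\mathcal H_0$; (ii) $(P,Q)\in\mathcal C$; (iii) swap symmetry.*

Both results are proved in Appendix B.

Subtracting $\hat\eta(X)+\hat\eta(\tilde X)$ from the sum preserves (1) for every function $\hat\eta$. Outputs may therefore be replaced by the residuals of any model, however wrong. For a noiseless healthy record and $\hat\eta=\eta$, (1) becomes the independence criterion of [1].

## 4. Model-Free Fault Detection

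### 4.1. The Sequential Scheme

Enumerate the triples $(A_j,i_j,\epsilon_j)$, $j\ge1$, consisting of a finite union of rational boxes in $\mathbb R^p$, an output coordinate, and a number in $\{1/2,1/4,\dots\}$. Pair the two records in order and set
$$
M_n=\sum_{j\ge1}2^{-j}\prod_{t\le n}\Big(1+\epsilon_j\big(1_{A_j}(\tilde X_t)-1_{A_j}(X_t)\big)\tanh\big((Y_t+\tilde Y_t)_{i_j}\big)\Big).
$$
Fix a positive increasing sequence $c_n\to\infty$ with $c_n=o(n)$. Reject if $M_n\ge e^{c_n}$.

### 4.2. The Divergence Scheme

Keep at most $n^2$ healthy samples, and call their number $m$. Let $\mathcal A_n$ consist of the dyadic cubes of side $2^{-k_n}$ in $[-k_n,k_n)^{p+q}$ and the complement of that box. Choose $k_n\to\infty$ so slowly that $|\mathcal A_n|\log n=o(n)$.

Let $P_m,Q_n$ be the empirical laws and $\mathrm{KL}_n$ the divergence restricted to $\mathcal A_n$. Put
$$
T_n=\inf_{(P^0,Q^0)\in\mathcal C}\Big[\tfrac mn\,\mathrm{KL}_n(P_m\|P^0)+\mathrm{KL}_n(Q_n\|Q^0)\Big].
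$$
Given $\gamma>0$, reject if $T_n\ge\gamma+n^{-1}|\mathcal A_n|\log\big((m+1)(n+1)\big)$.

### 4.3. The Swap-Score Scheme

This scheme targets small faults of a given shape
$$
D(x)=\sum_{l=1}^r d_l(x)\,v_l ,\tag{2}
$$
where $v_l\in\mathbb R^q\setminus\{0\}$ and the $d_l$ are bounded, centred and orthonormal in $L^2(\mu)$. Every bounded non-constant drift has this form up to a constant.

Set aside two blocks of $b=\lceil\sqrt n\rceil$ samples from each record, leaving $m'$ and $n'$ samples.

**Stage one** (*Rough model*). Partition $\mathbb R^p$ into dyadic cubes of side $2^{-\lfloor(\log_2b)/(2p)\rfloor}$. On each cube, define $\hat\eta$ coordinatewise as the root $c$ of $\sum\tanh(Y_i-c)=0$. The sum runs over the samples of the first healthy block in that cube. Put $\hat\eta=0$ on empty cubes.

**Stage two** (*Score selection*). List the tuples $w=(w_1,\dots,w_r)$ of real trigonometric polynomials with rational frequencies and coefficients whose derivatives of order at most two are bounded by 1. With $S=Y-\hat\eta(X)+\tilde Y-\hat\eta(\tilde X)$ and $\Delta_l=d_l(\tilde X)-d_l(X)$, define, conditionally on $\hat\eta$,
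$$
k_w=\sum_l\Delta_l\,w_l(S),\qquad a_n(w)=\tfrac12\,\mathbb E\sum_l\Delta_l\,\big\langle\nabla w_l(S),D(\tilde X)-D(X)\big\rangle,
$$
$$
\sigma_n^2(w)=\tfrac{n'}{m'}\operatorname{Var}\mathbb E[k_w\mid X,Y]+\operatorname{Var}\mathbb E[k_w\mid\tilde X,\tilde Y].
$$
Both $a_n$ and $\sigma_n^2$ are means of bounded functions of two healthy and two current samples. Estimate them by averages $\hat a,\hat\sigma^2$ over $\lfloor b/2\rfloor$ disjoint groups from the second blocks, truncating $\hat\sigma^2$ at zero. Let $\hat w$ maximize $\hat a/(\hat\sigma+n^{-1/20})$ among the first $n$ tuples.

**Stage three** (*Decision*). Let $U$ be the average of $k_{\hat w}$ over all $m'n'$ remaining healthy-current pairs. Reject if $n\ge n_0$ and
$$
\sqrt{n'}\,U>\Phi^{-1}(1-\alpha+n^{-1/3})\,\hat\sigma(\hat w)+n^{-1/15}.\tag{3}
$$
The constant $n_0$ is fixed in Appendix E and does not depend on the system.

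## 5. Performance Results

### 5.1. Strong Consistency

The first result does not need i.i.d. noise.

**Theorem 2.** *Let $Y_t=\eta(X_t)+N_t$ and $\tilde Y_t=\tilde\eta(\tilde X_t)+\tilde N_t$. Assume only that $(X_t,\tilde X_t)\sim\mu\otimes\mu$ is independent of the $\sigma$-field $\mathcal G_t$ generated by the earlier inputs and the noises up to time $t$. The sequential scheme satisfies the following.*

*(i) Under $\mathcal H_0$, $\mathbb P(\mathcal T_0\ge k)\le e^{-c_k}$ for all $k\ge1$.*

*(ii) Under $\mathcal H_1$, $\mathcal T_1<\infty$ a.s. on the event that $N_t+\tilde N_t$ visits some bounded set with positive lower frequency.*

*(iii) Under $\mathcal H_1$ with i.i.d. records, $\mathbb P(\mathcal T_1\ge k)\le Ke^{-ck}$, with $K,c>0$ depending on the system.*

The proof is in Appendix C. In particular, the scheme is strongly consistent in the setting of Sec. 2.1.

### 5.2. The Optimal False-Alarm Exponent

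For $\rho\in(0,\infty]$, with $\infty\cdot0=0$, define
$$
E_\rho=\inf_{(P^0,Q^0)\in\mathcal C}\big[\rho\,\mathrm{KL}(P\|P^0)+\mathrm{KL}(Q\|Q^0)\big].
$$

**Theorem 3.** *Let $m/n\to\rho\in(0,\infty]$ and $\gamma>0$.*

*(i) The divergence scheme is valid at level $e^{-n\gamma}$ for every $n$. Its power tends to 1 if $E_\rho>\gamma$.*

*(ii) If $\mu$ is atomless and $E_\rho<\gamma$, the power of every scheme valid at levels $e^{-n\gamma}$ tends to 0.*

*(iii) Under $\mathcal H_1$, $0<E_\rho\le\mathrm{RIV}$. If $\hat\nu$ is non-zero on a dense set, then $E_\rho\uparrow E_\infty=\mathrm{RIV}$ as $\rho\to\infty$.*

The proof is in Appendix D.

### 5.3. The Optimal Power against Incipient Faults

**Definition 3.** A *$v$-split* is a pair $(g,\tilde g)\in L^2(\nu)\times L^2(\tilde\nu)$ such that, for all trigonometric polynomials $w$,
$$
\mathbb E\,\partial_vw(N+\tilde N)=\mathbb E\big[w(N+\tilde N)\,\big(g(N)+\tilde g(\tilde N)\big)\big].\tag{4}
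$$
The *swap information* is
$$
J_\rho(v)=\inf\big\{\rho\,\mathbb Eg(N)^2+\mathbb E\tilde g(\tilde N)^2:\ (g,\tilde g)\text{ is a }v\text{-split}\big\},
$$
with $\inf\emptyset=\infty$. For the shape (2), put $\mathcal J=\sum_lJ_\rho(v_l)$.

Equation (4) says that $\mathbb E[g(N)+\tilde g(\tilde N)\mid N+\tilde N]$ is the score of the sum in direction $v$. For scalar outputs we write $J_\rho=J_\rho(1)$, and then $\mathcal J=J_\rho\operatorname{Var}D(X)$.

We call $(\nu,\tilde\nu)$ *regular* if one of the following holds:

- (a) $\hat\nu$ and $\hat{\tilde\nu}$ have no common zero;
- (b) both laws have independent coordinates and a finite exponential moment.

Condition (a) holds whenever one of the noises is Gaussian, Laplace, Student or stable. Condition (b) covers all bounded scalar noises.

**Theorem 4.** *Let $m/n\to\rho\in(0,\infty)$ and $\alpha\in(0,1)$. Fix $\eta,\nu,\tilde\nu,\mu$ and a shape (2). Consider records from*
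$$
\mathrm{add}(\eta,\nu_n;\mu)\quad\text{and}\quad\mathrm{add}(\eta+D/\sqrt n,\ \tilde\nu_n;\mu),\qquad\nu_n\Rightarrow\nu,\ \ \tilde\nu_n\Rightarrow\tilde\nu .
$$

*(i) The swap-score scheme is valid at level $\alpha$ for every $n$. For all such sequences, its power has lower limit at least $\Phi(\sqrt{\mathcal J}-z_\alpha)$.*

*(ii) Let $\mu$ be atomless and $(\nu,\tilde\nu)$ regular. There are such sequences along which every scheme valid at level $\alpha$ has power with upper limit at most $\Phi(\sqrt{\mathcal J}-z_\alpha)$.*

The two parts are proved in Appendices E and F.

### 5.4. The Price of Noise Drift

Let $q=1$. If $\eta$ were known up to a multiple of $D$, the efficient information per unit variance of $D$ would be the classical two-sample value
$$
J_\rho^{\rm cl}=\Big(\frac1{\rho\,\mathsf F(N)}+\frac1{\mathsf F(\tilde N)}\Big)^{-1}.
$$
Ignorance of the noise densities alone does not lower it [21].

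**Theorem 5.** *(i) $\min(1,\rho)\,\mathsf F(N+\tilde N)\le J_\rho\le J_\rho^{\rm cl}$. Moreover, $J_\rho\ge(\rho^{-1}\operatorname{Var}N+\operatorname{Var}\tilde N)^{-1}$.*

*(ii) $J_\rho=J_\rho^{\rm cl}$ if both noises are Gaussian, or if $\nu=\tilde\nu$ and $\hat\nu$ is non-zero on a dense set.*

*(iii) Suppose that the noises have scores $s,\tilde s$, and that each has finite $\chi^2$-divergence from its translates. Then $J_\rho<J_\rho^{\rm cl}$ unless*
$$
\frac{\mathbb E\,s(N+a)}{\mathsf F(N)}=\frac{\mathbb E\,\tilde s(\tilde N+a)}{\mathsf F(\tilde N)}\qquad\text{for all }a\in\mathbb R.\tag{5}
$$

The proof is in Appendix G. For $\rho=1$, the two outer terms in (i) form Stam's inequality [22].

## 6. Discussion of the Methodology and Results

- A deployed model, trained on separate data, may replace Stage one. Its errors cannot affect validity. If it converges in probability, at any rate, the optimal power is retained.
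- Even a detector that knows $\eta$ cannot have an exponent above the RIV (Appendix D). Under the condition in Theorem 3(iii), a long healthy record is thus as good as the exact model.
- The converses do not rely on discontinuous models. By Lusin's theorem, a rule valid for all continuous $\eta$ is valid for all measurable $\eta$.
- Theorem 2 covers the autoregressive examples of [1], measurement noise included. Take $X_t$ to be the exogenous input and place all other terms in $N_t$. A drift in the input term then counts as a fault, while a drift in the autoregressive term counts as noise drift.

## 7. Analysis on Synthetic Distributions

### 7.1. A Laplace Sensor that Changes Scale

For Laplace noise of scale $h$ and $a>0$, the ratio in (5) is $h(1-e^{-a/h})$, which is strictly increasing in $h$. Hence any change of scale gives $J_\rho<J_\rho^{\rm cl}$.

### 7.2. An Unbounded Loss

Let $\varphi_k$ be the Cauchy density of scale $k$, and let $k$ range over the powers of 4. Consider the noise densities
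$$
f\propto\sum_kk^{-1/2}\varphi_k(y)\big(1+\tfrac12\cos2ky\big),\qquad \tilde f\propto\sum_kk^{-1/2}\varphi_k(y)\big(1+\tfrac12\cos(2k+1)y\big).
$$
Their Fourier transforms are positive, so the pair is regular. We always have $|t\hat f(t)|\le\sqrt{\mathsf F(N)}$, while here $\hat f(2k)\ge ck^{-1/2}$. Thus $\mathsf F(N)=\infty$, and likewise $\mathsf F(\tilde N)=\infty$.

Now define
$$
gf=-\tfrac12\big(f-f(\cdot-\pi)\big)',\qquad\tilde g\tilde f=-\tfrac12\big(\tilde f+\tilde f(\cdot-\pi)\big)' .
$$
Then $(gf)*\tilde f+f*(\tilde g\tilde f)=-(f*\tilde f)'$, which is (4). In both brackets, each cosine is multiplied by $\varphi_k-\varphi_k(\cdot-\pi)=O(\varphi_k/k)$. Since also $|\varphi_k'|\le\varphi_k/k$, the functions $g$ and $\tilde g$ are bounded. Therefore
$$
J_\rho<\infty=J_\rho^{\rm cl}.
$$

### 7.3. When Healthy Data Cannot Replace the Model

Let $G$ be a positive density with $|G'|\le G$ and $\hat G$ supported in $[-1,1]$, such as a Cauchy–Fejér convolution. For $\omega>2$, take $\eta=0$, healthy noise density $G*G$, and current noise density $G(y)(1+\cos\omega y)$. Let $\tilde\eta$ equal $0$ or $\pi/\omega$, each with probability $1/2$, and put $\varepsilon(x)=\cos\omega\tilde\eta(x)=\pm1$.

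Consider the core with conditional density $G(z)(1+\varepsilon(x)\cos\omega z)$. Adding noise with density $G$ gives $P$. Adding no noise gives a law $Q^0$ with $dQ/dQ^0\le e^{\pi/\omega}$. Hence $E_\infty\le\pi/\omega$.

However, $\mathbb E[\varepsilon(\tilde X)\cos\omega\tilde Y]=1/2$, so Pinsker's inequality gives $\mathrm{RIV}\ge1/8$. The spectral condition in Theorem 3(iii) therefore cannot simply be dropped.

## 8. Summary and Future Perspectives

Model drift can be separated from arbitrary noise drift with finite-sample guarantees and no nominal model. The exponent $E_\rho$ and the swap information $J_\rho$ give the exact limits for fixed and incipient faults.

The results have limitations. The records must share their input law. The swap-score scheme targets a given fault shape, and we give no efficient algorithm for the divergence scheme. We do not know whether Theorem 4(ii) holds for non-regular noise pairs. An experimental evaluation also remains to be done.

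## Appendix A. Appendix Outline

Appendices B–G prove the results in the order stated. Appendix H proves a compactness lemma used in Appendix D. The constants $K,c>0$ may change from line to line.

## Appendix B. Proofs of Lemma 1 and Theorem 1 — Swap Symmetry

**Proof of Lemma 1.** By noise outsourcing [1, Lemma 1], we may write $Z=F(X,W)$ with $F$ measurable and $W$ uniform and independent of $X$. Partition $\mathbb R^p$ into finitely many cells of probability at most $\epsilon$. Draw an independent uniform $W_C$ for each cell $C$, and put $\eta_W(x)=F(x,W_C)$ for $x\in C$.

For each realization, the ANMs with common model $\eta_W$ and noises $N,\tilde N$ satisfy $\mathcal H_0$. The rejection probability under their mixture is thus at most $\alpha$.

Given inputs that lie in distinct cells, the outputs have the same conditional law under this mixture as under the given pair. Two inputs share a cell with probability at most $(m+n)^2\epsilon$. Let $\epsilon\to0$. ∎

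**Proof of Theorem 1.** For a pair in $\mathcal C$, write $Y+\tilde Y=Z+\tilde Z+N+\tilde N$. Here $(X,Z)$ and $(\tilde X,\tilde Z)$ are i.i.d. and independent of the noises. Exchanging them proves (1). Taking $Z=\eta(X)$ shows that (i) implies (ii).

Assume (iii) and put $D=\tilde\eta-\eta$. Given $(X,\tilde X)=(x,\tilde x)$, the sum has characteristic function
$$
e^{i\langle t,\eta(x)+\eta(\tilde x)\rangle}\,e^{i\langle t,D(\tilde x)\rangle}\,\hat\nu(t)\hat{\tilde\nu}(t).
$$
The last two factors are non-zero near the origin. Thus, for $\mu\otimes\mu$-almost every $(x,\tilde x)$, symmetry gives $e^{i\langle t,D(\tilde x)-D(x)\rangle}=1$ for all small rational $t$. This forces $D(x)=D(\tilde x)$, which is (i). ∎

## Appendix C. Proof of Theorem 2 — Strong Consistency

Write $k_{A,i}=(1_A(\tilde X_t)-1_A(X_t))\tanh((Y_t+\tilde Y_t)_i)$.

Under $\mathcal H_0$ and given $\mathcal G_t$, swapping the inputs changes the sign of $k_{A,i}$. Its conditional mean is therefore zero, and $M_n$ is a non-negative martingale with mean one. Ville's inequality gives $\mathbb P(\sup_nM_n\ge e^{c_k})\le e^{-c_k}$, which proves (i).

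Under $\mathcal H_1$, let $D=\tilde\eta-\eta$. Choose $i$ and $u$ such that $A_0=\{D_i>u\}$ has $0<\mu(A_0)<1$. If $N_t+\tilde N_t=a$, the conditional mean of $k_{A_0,i}$ is
$$
\Gamma(a)=\mathbb E\Big[1_{A_0}(\tilde X)1_{A_0^c}(X)\big(\tanh(V+D_i(\tilde X))-\tanh(V+D_i(X))\big)\Big],
$$
where $V=\eta_i(X)+\eta_i(\tilde X)+a_i$. The function $\Gamma$ is continuous and strictly positive.

For each dyadic $\epsilon$, some listed set $A$ has $\mu(A\triangle A_0)\le\epsilon$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$
\mathbb E[\log(1+\epsilon k_{A,i})\mid\mathcal G_t]\ge\epsilon\big(\Gamma(N_t+\tilde N_t)-3\epsilon\big).
$$
On the event in (ii), the time average of $\Gamma(N_t+\tilde N_t)$ has a positive lower limit. The strong law for bounded martingale differences holds for all the countably many triples at once. Hence one term of $M_n$ grows exponentially, and (ii) follows from $c_n=o(n)$.

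For i.i.d. records, one fixed term has bounded i.i.d. log-increments with positive mean. Hoeffding's inequality, summed over $n\ge k$, gives (iii). ∎

## Appendix D. Proof of Theorem 3 — The Optimal Exponent

Let $C_c^+$ denote the non-negative continuous functions with compact support.

**Lemma 2.** *Every sequence $(P^0_n,Q^0_n)$ in $\mathcal C$ has a subsequence along which, for some $(\bar P,\bar Q)\in\mathcal C$ and all $u\in C_c^+$,*
$$
\limsup\int u\,dP_n^0\le\int u\,d\bar P,\qquad\limsup\int u\,dQ_n^0\le\int u\,d\bar Q .
$$

We also use the Donsker–Varadhan formula [23] in the form
$$
\mathrm{KL}(P\|\bar P)=\sup_{u\in C_c^+}\Big[\int u\,dP-\log\int e^u\,d\bar P\Big].\tag{6}
$$
It follows from the version with bounded continuous $u$ by adding a constant and applying a cutoff.

**Part (i).** Under $\mathcal H_0$, the true pair belongs to $\mathcal C$. The method of types [23] gives
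$$
\mathbb P(T_n\ge t)\le\big((m+1)(n+1)\big)^{|\mathcal A_n|}e^{-nt},
$$
which proves validity.

Now fix an outcome for which $P_m\Rightarrow P$ and $Q_n\Rightarrow Q$; almost every outcome qualifies. Take near-minimizers $(P_n^0,Q_n^0)$ along a subsequence realizing $\liminf T_n$, and apply Lemma 2. Every $u\in C_c^+$ is a uniform limit of step functions on $\mathcal A_n$, so
$$
\mathrm{KL}_n(P_m\|P_n^0)\ge\int u\,dP_m-\log\int e^u\,dP_n^0-o(1).
$$
Since $e^u-1\in C_c^+$, Lemma 2 and (6) give $\liminf\mathrm{KL}_n(P_m\|P^0_n)\ge\mathrm{KL}(P\|\bar P)$. The same holds for $Q$. Hence $\liminf T_n\ge E_\rho$, while the threshold tends to $\gamma$.

**Part (ii).** Choose $(P^0,Q^0)\in\mathcal C$ with weighted divergence less than some $\gamma'<\gamma$. By the chain rule, replacing its input law by $\mu$ does not increase the divergences. Lemma 1 then bounds the rejection probability under this pair by $e^{-n\gamma}$.

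Let $L_n$ be the likelihood ratio of the true pair to this one. The power is at most $\mathbb P(L_n>e^{n\gamma'})+e^{n\gamma'}e^{-n\gamma}$, which tends to zero by the law of large numbers.

**Part (iii).** Lemma 2 and (6) show that the infimum defining $E_\rho$ is attained. Applied to minimizers along $\rho\to\infty$, they also give $E_\rho\uparrow E_\infty$. If $E_\rho=0$, then $(P,Q)\in\mathcal C$, and Theorem 1 gives $\mathcal H_0$.

Let $\nu_R$ be the law of $\tilde Y-\eta(\tilde X)$. The choice $P^0=P$, $Q^0=\mathrm{add}(\eta,\nu_R;\mu)$ gives $E_\rho\le\mathrm{RIV}$. This pair has the true nominal model, so the argument of part (ii) also bounds detectors that know $\eta$.

Finally, let $(P,Q^0)\in\mathcal C$ and $(X^0,Y^0)\sim Q^0$, and put $R^0=Y^0-\eta(X^0)$. Swap symmetry of the residuals gives
$$
(X^0,N+R^0)\overset d=(X,N+R^0),
$$
and the pair on the right is independent. Dividing characteristic functions by $\hat\nu$ on a dense set, and using continuity, shows that $X^0$ and $R^0$ are independent. Mutual information is the least divergence from a product law, so $\mathrm{KL}(Q\|Q^0)\ge\mathrm{RIV}$. ∎

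## Appendix E. Proof of Theorem 4(i) — Achievability

For a tuple $w$ of real trigonometric polynomials evaluated at $N+\tilde N$, put
$$
a(w)=\sum_l\mathbb E\,\partial_{v_l}w_l,\qquad\sigma^2(w)=\sum_l\Big(\rho^{-1}\mathbb E\big[\mathbb E(w_l\mid N)^2\big]+\mathbb E\big[\mathbb E(w_l\mid\tilde N)^2\big]\Big).
$$

**Lemma 3.** *With $0/0=0$, we have $\mathcal J=\sup_wa(w)^2/\sigma^2(w)>0$. If $\mathcal J<\infty$, each $J_\rho(v_l)$ is attained by a centred split.*

*Proof.* Let $Tw=(\rho^{-1/2}\mathbb E(w_l\mid N),\mathbb E(w_l\mid\tilde N))_l$, so that $\|Tw\|=\sigma(w)$. The equations (4) say that $a(w)=\langle Tw,(\sqrt\rho\,g_l,\tilde g_l)_l\rangle$ for all $w$. The Riesz representation theorem gives both the formula and attainment.

Taking $w=1$ in (4) gives $\mathbb Eg+\mathbb E\tilde g=0$, so centring preserves (4) and does not increase the cost. Finally, $a\not\equiv0$ because $\hat\nu\hat{\tilde\nu}\neq0$ near the origin. ∎

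**Two uniform estimates.** Here the constants depend only on $\alpha$, the sequence $(m_n)$, and the $d_l$ and $v_l$. By Hoeffding's inequality and a union bound, with probability at least $1-K/n$,
$$
|\hat a-a_n|\le n^{-1/10},\qquad|\hat\sigma-\sigma_n|\le n^{-1/10}\tag{7}
$$
for all of the first $n$ tuples.

Condition on the first two stages. By the Hoeffding decomposition, $\sqrt{n'}(U-\mathbb EU)$ is a sum of independent centred terms plus a remainder with second moment at most $K/n$. The terms are bounded by $Kn^{-1/2}$ and have total variance $\sigma_n^2=\sigma_n^2(\hat w)$.

Esseen's theorem [24] states that a sum of independent centred variables $\xi_i$ with total variance $\sigma^2$ is within Wasserstein-1 distance $K\sum\mathbb E|\xi_i|^3/\sigma^2$ of $\mathcal N(0,\sigma^2)$. Hence there is a coupling with a standard normal $\zeta$ such that
$$
\mathbb E\big|\sqrt{n'}(U-\mathbb EU)-\sigma_n\zeta\big|\le Kn^{-1/2}.\tag{8}
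$$

**Validity.** Under $\mathcal H_0$, Theorem 1 gives $\mathbb EU=0$, whatever $\hat\eta$, $\hat w$ and the input law may be. By (7), (8) and Markov's inequality, for all large $n$ the event (3) has probability at most
$$
\alpha-n^{-1/3}+Kn^{-1/2+1/15}+K/n .
$$
Choose $n_0$ so that this bound applies and is at most $\alpha$ for all $n\ge n_0$.

**Power.** We first examine Stage one. For $\mu$-almost every $x$, martingale convergence gives two facts about the cube containing $x$. The conditional law of $\eta(X)$ on it tends to $\delta_{\eta(x)}$. Its probability is eventually at least a positive multiple of its volume, and that volume is at least $b^{-1/2}$.

The number of samples in the cube therefore diverges in probability. Since $\tanh$ is bounded and strictly increasing, $\hat\eta(x)\to\eta(x)+c_\nu$ in probability, where $\mathbb E\tanh(N-c_\nu)=0$ coordinatewise. Translating the noises does not change $\mathcal J$, so assume $c_\nu=0$.

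Bounded convergence and the orthonormality of the $d_l$ now give $a_n(w)\to a(w)$ and $\sigma_n(w)\to\sigma(w)$ in probability, for each fixed $w$.

Fix $0<j<\sqrt{\mathcal J}$. By Lemma 3, rational approximation and scaling, some listed tuple has $a(w)>j\sigma(w)$. Thus, with probability tending to one,
$$
\hat a(\hat w)>j\big(\hat\sigma(\hat w)+n^{-1/20}\big).
$$

Given the noises, $S_0=S-(D(\tilde X)-D(X))/(2\sqrt n)$ is a symmetric function of the inputs, so $\mathbb E[\Delta_lw_l(S_0)]=0$. Taylor's formula then gives $\sqrt{n'}\,\mathbb Ek_w=a_n(w)+O(n^{-1/2})$, uniformly over the list. With (7),
$$
\sqrt{n'}\,\mathbb EU\ge j\sigma_n+jn^{-1/20}-O(n^{-1/10}).
$$
The term $jn^{-1/20}$ dominates $n^{-1/15}$ and the errors in (7) and (8). The power is therefore at least $\Phi(j-z_\alpha)-o(1)$. Let $j\uparrow\sqrt{\mathcal J}$. ∎

## Appendix F. Proof of Theorem 4(ii) — Converse

We construct a pair in $\mathcal C$ that imitates the faulty pair. Its core carries a small input-dependent random perturbation, which the two noises filter differently.

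Assume $\mathcal J<\infty$, and let $(g_l,\tilde g_l)$ be centred optimal splits. Write $\partial_l=\partial_{v_l}$, and let $\|\cdot\|$ denote the total variation norm. Fix $\delta>0$ and $\tau\in(0,1/2)$.

**Step 1: Removing common zeros.** We claim that there are laws $\nu_*,\tilde\nu_*$ within $\tau$ of $\nu,\tilde\nu$ in total variation, whose characteristic functions have no common zero. We also claim that there are finite signed measures of total mass zero,
$$
\beta_l=h_l\nu_*+e_l,\qquad\tilde\beta_l=\tilde h_l\tilde\nu_*+\tilde e_l,
$$
such that
$$
\beta_l*\tilde\nu_*+\nu_**\tilde\beta_l=-\partial_l(\nu_**\tilde\nu_*)\tag{9}
$$
as distributions, and
$$
\sum_l\Big(\rho\int h_l^2\,d\nu_*+\int\tilde h_l^2\,d\tilde\nu_*\Big)\le\mathcal J+\tau,\qquad\sum_l(\|e_l\|+\|\tilde e_l\|)\le\tau.\tag{10}
$$

In case (a), take the original laws, with $\beta_l=g_l\nu$ and $\tilde\beta_l=\tilde g_l\tilde\nu$. Then (9) is (4).

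In case (b), tilt both laws by $e^{\langle s,y\rangle}$ and normalize, obtaining $\nu_s,\tilde\nu_s$. Each coordinate has a Laplace transform that is analytic in a strip and so has countably many zeros. Hence there are arbitrarily small $s$ for which $\hat\nu_s$ has no zero.

Multiplying the original identity by $e^{\langle s,y\rangle}$ shows that $(g_l-\langle s,v_l\rangle)\nu_s$ and $\tilde g_l\tilde\nu_s$ satisfy (9) for the tilted laws. Their masses sum to zero, so they can be centred without affecting (9). By Cauchy–Schwarz, the centred measures converge in total variation to $g_l\nu$ and $\tilde g_l\tilde\nu$ as $s\to0$.

Take $h_l,\tilde h_l$ to be truncations of $g_l,\tilde g_l$ at a high level, and then take $s$ small. This gives (10).

**Step 2: One perturbation for both records.** Let $\varphi$ and $B$ be the product Cauchy and product Fejér densities of scale $\delta$, and put $G=\varphi*B$. The transform $\hat B$ has compact support and $\nabla B\in L^1$. For some $L=L(\delta)$, the first and second derivatives of $\varphi$ are bounded by $L\varphi$. Convolution with a probability measure preserves these bounds.

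Put
$$
b_l=B*\beta_l,\qquad\tilde b_l=-\partial_lB*\tilde\nu_*-B*\tilde\beta_l .
$$
By (9), $b_l*\tilde\nu_*=\tilde b_l*\nu_*$.

We use Wiener's lemma [25]: if $u\in L^1$, $\hat u$ has compact support, and the transform $H$ of a finite measure has no zero on that support, then $\hat u/H$ is the transform of an $L^1$ function. It provides a real $\lambda_l\in L^1$ with
$$
\hat\lambda_l=\frac{\hat b_l\,\overline{\hat\nu_*}+\hat{\tilde b}_l\,\overline{\hat{\tilde\nu}_*}}{|\hat\nu_*|^2+|\hat{\tilde\nu}_*|^2}.
$$
The relation $b_l*\tilde\nu_*=\tilde b_l*\nu_*$ then gives
$$
\lambda_l*\nu_*=b_l,\qquad\lambda_l*\tilde\nu_*=\tilde b_l,\qquad\int\lambda_l=0.\tag{11}
$$

**Step 3: The two pairs.** Let $\Lambda_1$ be the density proportional to $B+\sum_l|\lambda_l|$. By (10), there is a probability measure $\Lambda_2$ with $\sum_l(|e_l|+|\tilde e_l|)\le\tau\Lambda_2$. Define
$$
\Lambda=\tfrac12(\Lambda_1+B*\Lambda_2),\quad\kappa=(1-\tau)G+\tau\,\varphi*\Lambda,\quad f=\kappa*\nu_*,\quad\tilde f=\kappa*\tilde\nu_* .
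$$
Let $\theta=n^{-1/2}$. The *faulty pair* has models $\eta$ and $\eta+\theta D$, with noise densities $f$ and $\tilde f$.

The *imitating pair* has noises $\nu_*,\tilde\nu_*$. In its core, $Z-\eta(X)$ has conditional density
$$
\kappa+\theta\sum_ld_l(x)\,\varphi*\lambda_l .
$$
Since $|\varphi*\lambda_l|\le K\kappa$ and $\int\lambda_l=0$, this is a probability density for large $n$. By Lemma 1, every valid rule has level $\alpha$ under the imitating pair.

By (11), the conditional densities of the residuals in the imitating pair are
$$
f+\theta\sum_ld_l(x)\,G*\beta_l,\qquad\tilde f-\theta\sum_ld_l(x)\big(\partial_lG*\tilde\nu_*+G*\tilde\beta_l\big).
$$
In the faulty pair they are $f$ and
$$
\tilde f(\cdot-\theta D(x))=\tilde f-\theta\sum_ld_l(x)\,\partial_l\tilde f+O(\theta^2)\tilde f .
$$
The likelihood ratios per sample are therefore $1+\theta\xi+O(\theta^2)$ and $1+\theta\tilde\xi+O(\theta^2)$, uniformly, with bounded functions
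$$
\xi=-\sum_ld_l\,\frac{G*\beta_l}{f},\qquad\tilde\xi=\sum_ld_l\,\frac{G*\tilde\beta_l+u_l}{\tilde f},\qquad u_l=\tau\,\partial_l(G-\varphi*\Lambda)*\tilde\nu_* .
$$

Under the imitating pair, the log-likelihood ratio of the two records converges in law to $\mathcal N(-V/2,V)$, where
$$
V=\sum_l\Big(\rho\int\frac{(G*\beta_l)^2}{f}+\int\frac{(G*\tilde\beta_l+u_l)^2}{\tilde f}\Big).
$$
The Neyman–Pearson lemma and Le Cam's third lemma [26] bound the power of every valid rule by $\Phi(\sqrt V-z_\alpha)+o(1)$. The error term does not depend on the rule.

**Step 4: Bounding $V$.** Since $f\ge(1-\tau)G*\nu_*$, Cauchy–Schwarz gives
$$
\int\frac{(G*(h_l\nu_*))^2}{f}\le\frac1{1-\tau}\int h_l^2\,d\nu_* .
$$
Because $\log\varphi$ is Lipschitz, $\varphi*\nu_*\ge c\varphi$, with $c>0$ independent of small $\tau$. Hence $f\ge\frac{c\tau}2G*\Lambda_2$, while $|G*e_l|\le\tau G*\Lambda_2$. It follows that
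$$
\int\frac{(G*e_l)^2}{f}\le\frac{2\tau}c .
$$
The same two bounds hold for the current record.

Finally, $|u_l|\le K\tilde f$ and $\int|u_l|\le K\tau$, with $K$ depending only on $\delta$ and $v_l$. So $\int u_l^2/\tilde f\le K^2\tau$. By (10) and the triangle inequality, $\limsup_{\tau\to0}V\le\mathcal J$ for fixed $\delta$.

As $\tau\to0$ and then $\delta\to0$, the laws with densities $f,\tilde f$ converge weakly to $\nu,\tilde\nu$. Letting these parameters vary sufficiently slowly with $n$ gives the required sequences. ∎

## Appendix G. Proof of Theorem 5 — The Price of Noise Drift

**Part (i).** For a centred split, independence and conditional Jensen give
$$
\rho\,\mathbb Eg^2+\mathbb E\tilde g^2\ge\min(1,\rho)\,\mathbb E(g+\tilde g)^2\ge\min(1,\rho)\,\mathsf F(N+\tilde N).
$$
Every pair $(cs,(1-c)\tilde s)$ is a split, and minimizing over $c$ gives $J_\rho^{\rm cl}$. If only one score exists, take $c\in\{0,1\}$.

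For the variance bound, assume finite variances and centre the noises. Apply Lemma 3 to $w(y)=\sin(ty)/t$ and let $t\to0$.

**Part (ii).** For Gaussian noises, the variance bound equals $J_\rho^{\rm cl}$. If $\nu=\tilde\nu$, dividing the Fourier form of (4) by $\hat\nu$ shows that the splits are exactly the pairs with $g+\tilde g=s$. The least cost is $\frac\rho{1+\rho}\mathsf F(N)=J_\rho^{\rm cl}$.

**Part (iii).** Suppose $J_\rho=J_\rho^{\rm cl}$. Then $(cs,(1-c)\tilde s)$ is optimal, with $\rho c\,\mathsf F(N)=(1-c)\mathsf F(\tilde N)$.

Let $u,\tilde u$ be the likelihood ratios of the two noises translated by $a$. Both $\mathbb E[w(N+\tilde N)u(N)]$ and $\mathbb E[w(N+\tilde N)\tilde u(\tilde N)]$ equal $\mathbb Ew(N+\tilde N+a)$. Adding a multiple of $(u,-\tilde u)$ to a split therefore gives another split. First-order optimality yields
$$
\rho c\,\mathbb Es(N+a)=(1-c)\,\mathbb E\tilde s(\tilde N+a),
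$$
which is (5). ∎

## Appendix H. Supporting Result — Proof of Lemma 2

Let $(X_n,Z_n)$, $N_n$ and $\tilde N_n$ generate the $n$-th pair. Order the unit lattice cubes by decreasing $Z_n$-probability, and call their corners $z_{n,1},z_{n,2},\dots$.

Pass to a subsequence along which each difference $z_{n,i}-z_{n,j}$ is eventually constant or tends to infinity. The first alternative defines an equivalence relation on the indices. Let $I$ be a set of representatives.

Along a further subsequence, for every $i\in I$, the laws of
$$
(X_n,Z_n-z_{n,i}),\qquad N_n+z_{n,i},\qquad\tilde N_n+z_{n,i}
$$
converge vaguely to measures $\gamma^i,\nu^i,\tilde\nu^i$. Distinct representatives move apart, so each of $\sum_i\gamma^i$, $\sum_i\nu^i$ and $\sum_i\tilde\nu^i$ has mass at most one. Enlarge these three sums to probability measures. They generate a pair $(\bar P,\bar Q)\in\mathcal C$.

Fix $u\in C_c^+$ and an integer $k$. Given $N_n$, the variable $u(X_n,Z_n+N_n)$ vanishes unless $Z_n$ lies in one of a bounded number of cubes. Cubes of rank above $k$ have probability at most $1/k$ each. They therefore contribute at most $K/k$ to $\int u\,dP_n^0$, with $K$ depending only on $u$.

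The first $k$ cubes stay within a fixed distance of finitely many centres $z_{n,i}$, $i\in I_k\subset I$. Choose $\chi\in C_c^+$ with $\chi\le1$ and $\chi=1$ on the ball of that radius. The contribution of these cubes is at most
$$
\sum_{i\in I_k}\mathbb E\big[\chi(Z_n-z_{n,i})\,u(X_n,Z_n+N_n)\big].
$$
The function $\chi(z)u(x,z+y)$ has compact support, so this sum converges to
$$
\sum_{i\in I_k}\iint\chi(z)\,u(x,z+y)\,d\gamma^i(x,z)\,d\nu^i(y)\le\int u\,d\bar P .
$$
Let $k\to\infty$. The argument for $Q_n^0$ is identical. ∎
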